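# The Dirichlet Problem for Minimal Solutions in Set Optimization

Claude

*Autonomous unpublished manuscript*

We study set optimization problems with a compact feasible set and a cone-continuous, cone-compact valued objective (also cone-convex valued for the upper set less relation). We ask whether a family of minimal solutions with continuously varying values extends from the boundary of a bounded regular domain of $\mathbb R^k$ to such a family on the whole domain, in such a way that all monotone, convex, nonexpansive scalarizations are subharmonic. Under a convexlikeness condition, implied by natural quasi cone-convexity on a convex set, this is possible in every dimension. The extension is exact if the set of minimal solutions is closed. Otherwise it holds up to one arbitrarily small additive correction, which cannot be omitted in general. The condition is also necessary for solvability in every dimension. For closed solution sets we prove interior estimates and a Liouville theorem. Under the same condition, for the lower relation and uniformly bounded cone-convex values in $\mathbb R^N$, minimal values are joined by Hölder paths of exponent $2/(N+1)$, and this exponent is optimal.

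*Keywords:* Set optimization, connectedness, minimal solution, natural quasi cone-convexity, scalarization, subharmonic map.

*2020 Mathematics Subject Classification:* 49J53, 90C29, 31B05.

## 1. Introduction

In set optimization a decision is evaluated by a set, and decisions are compared through a set relation. The model contains vector optimization and is used to treat uncertainty and risk (see [15]).

Much of the theory rests on scalarization. The usual tools are support functionals, extensions of the Gerstewitz function [9] and extensions of the oriented distance [11]. Under standard hypotheses all of them are monotone, convex and nonexpansive. We call any scalarization with these three properties a *criterion*.

Connectedness of solution sets is studied because one wants to pass gradually between optimal decisions. By itself, however, it says nothing about the quality of the intermediate decisions. One would like each of them to be at least as good as the average of its neighbours, for every criterion. Along a path this means that all criteria are convex. With two or more parameters convexity is unattainable even for linear problems (Example 5.1), and the requirement means that all criteria are subharmonic. This leads to a Dirichlet problem: given minimal solutions on the boundary of a parameter domain, fill the domain with minimal solutions so that all criteria are subharmonic at once.

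In convex vector optimization, Peleg [20] and Luc [17] studied the contractibility of the efficient frontier, and Makarov and Rachkovski [19] its arcwise connectedness in topological vector spaces. In set optimization, Han, Wang and Huang [8] proved arcwise connectedness under strictly natural quasi cone-convexity, and Han [7] treated approximate solutions. Jiménez [13] used the oriented distance to prove connectedness of the weak minimal solutions under natural quasi cone-convexity, and of the minimal solutions under its strict form. Chen and Han [3] obtained contractibility under strictly quasi cone-convexlikeness. These results do not address the local comparison above, and replacing each decision of a family by a better minimal one does not produce it: an improvement at one parameter can destroy the mean value inequality at the neighbouring ones.

In this paper we solve the Dirichlet problem on every bounded regular domain of every dimension. We keep the compactness and continuity hypotheses of [13], and its convexity of the values for the upper relation. We assume a convexlikeness condition that follows from natural quasi cone-convexity on a convex set. The solution is exact when the set of minimal solutions is closed. In general, one arbitrarily small function has to be added to all the criteria (Theorem 3.3 and Example 5.2). Continuity refers to the values of the objective; under the strict hypothesis of [13] the decisions are continuous too (Corollary 3.4). The convexlikeness condition is necessary (Proposition 3.6).

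For closed solution sets we then prove a uniform interior estimate and a Liouville theorem (Theorem 4.1). Both fail for bounded scalar subharmonic functions in dimension at least three. Finally, for the lower relation and uniformly bounded cone-convex values in $\mathbb R^N$, we determine the best Hölder exponent of a path between minimal values (Theorem 4.2 and Example 5.4).

Several ideas come from geometry. Harmonic maps pull convex functions back to subharmonic ones (Ishihara [12]). The Dirichlet problem for nonpositively curved targets was treated by Korevaar and Schoen [16] and, through mean values on small balls, by Jost [14]. Descombes and Lang [5] and Basso [1] obtained curves along which all distance functions are convex from discrete fixed point constructions. For a tripod, our inequalities are those of the segregated states of Conti, Terracini and Verzini [4]. Our proof uses neither an energy minimization nor a curvature bound. Its main observation is that subharmonicity gives upper semicontinuity, and that minimality turns upper semicontinuity into continuity.

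## 2. Preliminaries

Let $X$ and $Y\ne\{0\}$ be real normed spaces, and let $K\subset Y$ be a closed pointed convex cone with nonempty interior. Fix $e\in\operatorname{int}K$ with $\|e\|=1$, and put
$$W=\{w\in Y^*: w\ge0\text{ on }K,\ w(e)=1\}.$$
For nonempty $A,B\subset Y$ we write $A\le^l B$ if $B\subset A+K$, and $A\le^u B$ if $A\subset B-K$. The relations $\ll^l$ and $\ll^u$ are obtained by replacing $K$ with $\operatorname{int}K$.

Fix $j\in\{l,u\}$, a nonempty set $S\subset X$ and a map $F:X\rightrightarrows Y$ with nonempty values. A point $x\in S$ is a *minimal solution*, written $x\in\operatorname{Min}_j(F,S)$, if $x'\in S$ and $F(x')\le^jF(x)$ imply $F(x)\le^jF(x')$.

A set $A$ is *$K$-convex* if $A+K$ is convex. It is *$K$-compact* if each cover of $A$ by sets $O+K$, with $O$ open, has a finite subcover. In that case $A+K$ is closed [18, Chapter 1]. The map $F$ is *$K$-continuous* at $x_0$ if, for each open $O\subset Y$:

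- $F(x_0)\subset O$ implies $F(x)\subset O+K$ for $x$ near $x_0$;
- $F(x_0)\cap O\neq\emptyset$ implies $F(x)\cap(O-K)\ne\emptyset$ for $x$ near $x_0$.

For convex $S$, the map $F$ is *natural quasi $\le^j$-convex* if, for all $x_1,x_2\in S$ and $t\in(0,1)$, there is $\lambda\in[0,1]$ with
$$F(tx_1+(1-t)x_2)\le^j\lambda F(x_1)+(1-\lambda)F(x_2).$$
The *strict* version requires $\ll^j$ whenever $x_1\ne x_2$.

The following hypothesis, taken from [13, Theorems 3.9 and 3.11], is in force throughout.

**(H)** $S$ is compact. If $j=l$, then $F$ is $K$-continuous and $K$-compact valued on $S$. If $j=u$, then $F$ is $(-K)$-continuous on $S$, with $(-K)$-compact and $(-K)$-convex values.

Let $\mathcal B_l$ (resp., $\mathcal B_u$) be the family of nonempty sets contained in $-se+K$ (resp., $se-K$) for some $s>0$. The family $\mathcal B_j$ is stable under translations and convex Minkowski combinations, and it contains $F(x)$ for all $x\in S$. On $\mathcal B_j$ we define the finite quantities
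$$G_B(A)=\inf\{s\ge0:A\le^jB+se\},\qquad d(A,B)=\max\{G_B(A),G_A(B)\}.$$
Thus $d$ is the Hausdorff distance between $A+K$ and $B+K$ (between $A-K$ and $B-K$ if $j=u$) for the norm with unit ball $(-e+K)\cap(e-K)$.

**Definition 2.1.** A *criterion* is a function $\theta:\mathcal B_j\to\mathbb R$ such that

- (i) $A\le^jB+se$ with $s\ge0$ implies $\theta(A)\le\theta(B)+s$;
- (ii) $\theta(\lambda A+(1-\lambda)B)\le\lambda\theta(A)+(1-\lambda)\theta(B)$ for all $\lambda\in[0,1]$.

The set of all criteria is denoted by $\Theta$.

**Remark 2.2.** Let $B\in\mathcal B_j$, with $B$ being $(-K)$-convex if $j=u$.

(a) The function $G_B$, a truncated form of the scalarization in [9], is a criterion. Property (i) follows from transitivity. Property (ii) follows from $\lambda B+(1-\lambda)B\le^jB$.

(b) The oriented distance scalarizations $\mathbb D^{si}(\cdot,B)$ for $j=l$ and $\widehat{\mathbb D}^{si}(\cdot,B)$ for $j=u$, used in [13], are criteria. Property (i) holds because the oriented distance to $-K$ is increasing and 1-Lipschitz, and (ii) is [11, Theorem 2(ii)].

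(c) For $w\in W$, the support functional $A\mapsto\inf_Aw$ (if $j=l$) or $A\mapsto\sup_Aw$ (if $j=u$) is a criterion. □

We order the Banach space $Z=\ell^\infty(\Theta)$ coordinatewise and identify real numbers with constant elements. Fix $x_*\in S$ and define
$$\Phi:S\to Z,\qquad\Phi(x)(\theta)=\theta(F(x))-\theta(F(x_*)).$$

**Lemma 2.3.** *The map $\Phi$ is continuous, and for all $x,x'\in S$,*
$$\|\Phi(x)-\Phi(x')\|=d(F(x),F(x')),\qquad\Phi(x)\le\Phi(x')\iff F(x)\le^jF(x').$$

**Proof.** Definition 2.1(i) gives the inequality "$\le$" and the implication "$\Leftarrow$". The converses follow by using the criteria $G_{F(x)}$ and $G_{F(x')}$, since the sets $F(x)+K$ (resp., $F(x)-K$) are closed.

For continuity let $j=l$, $x_0\in S$ and $s>0$. The open set $F(x_0)-se+\operatorname{int}K$ contains $F(x_0)$. Hence $F(x_0)\le^lF(x)+se$ for $x$ near $x_0$. By $K$-compactness, $F(x_0)$ is covered by finitely many sets $y_i-se+\operatorname{int}K$ with $y_i\in F(x_0)$. For $x$ near $x_0$, the set $F(x)$ meets every $y_i+se-K$, and so $F(x)\le^lF(x_0)+2se$. For $j=u$, apply this argument to $-K$ and $-e$. □

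Let $C$ be the closed convex hull of $\Phi(S)$, which is compact. We call $E=\Phi(\operatorname{Min}_j(F,S))$ the set of *minimal values*. By Lemma 2.3, $E$ is the set of minimal points of $\Phi(S)$, and $\operatorname{Min}_j(F,S)=\Phi^{-1}(E)$.

**Definition 2.4.** $F$ is *$\Theta$-convexlike* if, for all $x_1,x_2\in S$, there is $x\in S$ with $\Phi(x)\le\frac12(\Phi(x_1)+\Phi(x_2))$.

For vector functions, compare part (i) of the next lemma with [22].

**Lemma 2.5.**

- (i) *If $S$ is convex and $F$ is natural quasi $\le^j$-convex, then $F$ is $\Theta$-convexlike.*
- (ii) *If $F$ is $\Theta$-convexlike, then $E$ is the set of minimal points of $C$.*

**Proof.** (i) For $t\in[0,1]$, let $I(t)$ be the set of $\lambda\in[0,1]$ such that
$$\Phi(tx_1+(1-t)x_2)\le\lambda\Phi(x_1)+(1-\lambda)\Phi(x_2).$$
Each $I(t)$ is a nonempty interval, the graph of $I$ is closed, $0\in I(0)$ and $1\in I(1)$. The two sets of parameters $t$ for which $I(t)$ meets $[0,\frac12]$ and $[\frac12,1]$, respectively, are closed and nonempty, and they cover $[0,1]$. They therefore share a point $t$, and $\frac12\in I(t)$.

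(ii) The set $\Phi(S)+Z_+$ is closed and midpoint convex, hence convex. So $\Phi(S)\subset C\subset\Phi(S)+Z_+$, and the claim follows. □

Let $\mathbb B(z,h)$ be the open Euclidean ball in $\mathbb R^k$, $k\ge1$, and let $\mathcal M_hv(z)$ be the mean of $v$ over it. A real function on an open set is *subharmonic* if it is upper semicontinuous and $v(z)\le\mathcal M_hv(z)$ whenever the closed ball lies in that set. On an interval this is convexity.

**Lemma 2.6.** [10, Section 3.2] *Let $v$ be bounded and measurable on an open set $O$, with $\Delta v\ge0$ in the sense of distributions. Then $v$ coincides almost everywhere with a subharmonic function $v^*$, and*
$$\lim_{h\to0}\mathcal M_h\big(|v-v^*(z)|\big)(z)=0\quad\text{for every }z\in O.$$

The last assertion follows from upper semicontinuity and the inequality $\mathcal M_hv(z)\ge v^*(z)$.

A nonempty bounded open set $\Omega\subset\mathbb R^k$ is *regular* if every continuous $f:\partial\Omega\to\mathbb R$ has a continuous extension $Hf$ to $\overline\Omega$ that is harmonic in $\Omega$. Bounded Lipschitz domains are regular. The value $Hf(z)$ is the integral of $f$ against a probability measure on $\partial\Omega$. The same integral defines $H\gamma:\overline\Omega\to C$ for continuous $\gamma:\partial\Omega\to C$. This map is continuous, because coordinatewise and norm convergence agree on the compact set $C$.

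A map $\xi$ with values in $S$ is *value-continuous* if $\Phi\circ\xi$ is continuous, that is, if $F\circ\xi$ is continuous for $d$. It is *subharmonic* if $\theta\circ F\circ\xi$ is subharmonic for every $\theta\in\Theta$.

**Definition 2.7.** Let $\Omega$ be regular, let $g:\partial\Omega\to\operatorname{Min}_j(F,S)$ be value-continuous, and let $\varepsilon\ge0$. An *$\varepsilon$-solution of the Dirichlet problem* with datum $g$ is a value-continuous extension $\xi:\overline\Omega\to\operatorname{Min}_j(F,S)$ of $g$ with the following property. There is a continuous $\rho:\overline\Omega\to[-\varepsilon,0]$, vanishing on $\partial\Omega$, such that
$$\theta\circ F\circ\xi+\rho\ \text{ is subharmonic in }\Omega\text{ for every }\theta\in\Theta.$$
A $0$-solution is called *exact*.

Note that $\varepsilon$ relaxes neither minimality nor the boundary condition. The function $\rho$ is itself subharmonic, since $0\in\Theta$.

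## 3. Existence and necessity

We first approximate the order of $C$ by orders whose minimal sets are closed. Since $C$ is a compact metric space, there are $\theta_1,\theta_2,\ldots\in\Theta$ whose coordinates separate its points. The metric
$$d_0(y,y')=\sum_i2^{-i}|y(\theta_i)-y'(\theta_i)|$$
induces the topology of $C$. The function
$$\psi(y)=\sum_i2^{-i}\exp y(\theta_i)$$
is continuous and strictly convex on $C$, and $\psi(y')<\psi(y)$ whenever $y'\le y$ and $y'\ne y$.

For $\delta\ge0$ and $y,y'\in C$ put
$$q_{\theta,\delta}(y)=y(\theta)+\delta\psi(y),\qquad P_\delta(y',y)=\sup_{\theta\in\Theta}\big[q_{\theta,\delta}(y')-q_{\theta,\delta}(y)\big].$$
We write $y'\preceq_\delta y$ if $P_\delta(y',y)\le0$. Let $E_\delta$ be the set of $y\in C$ for which $y'\in C$ and $y'\preceq_\delta y$ imply $y'=y$. For $\delta>0$, the function $P_\delta(\cdot,y)$ is continuous and strictly convex, so it has a unique minimizer $r_\delta(y)$ on $C$.

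**Lemma 3.1.**

- (i) *If $y'\preceq_\delta y$, then $\psi(y')\le\psi(y)$, and $y'\preceq_{\delta'}y$ for all $\delta'\ge\delta$. In particular, $E_\delta\subset E_0$.*
- (ii) *The map $(\delta,y)\mapsto r_\delta(y)$ is continuous on $(0,\infty)\times C$. Moreover, $r_\delta(y)\preceq_\delta y$ and $r_\delta(y)\in E_\delta$.*
- (iii) *The set $\{(\delta,y):\delta>0,\ y\in E_\delta\}$ is closed in $(0,\infty)\times C$.*

**Proof.** (i) If $\psi(y')>\psi(y)$, then $y'\preceq_\delta y$ forces $y'\le y$, which contradicts the monotonicity of $\psi$. The other assertions follow.

(ii) Continuity follows from compactness and uniqueness of the minimizer. Also, $P_\delta(r_\delta(y),y)\le P_\delta(y,y)=0$. If $y'\preceq_\delta r_\delta(y)$, then $P_\delta(y',y)\le P_\delta(r_\delta(y),y)$, and so $y'=r_\delta(y)$.

(iii) By (ii), $E_\delta$ is the set of fixed points of $r_\delta$. □

The next lemma rests on a discrete form of the Caccioppoli inequality.

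**Lemma 3.2.** *Let $v_n$ be uniformly bounded continuous functions on an open set $O\subset\mathbb R^k$. Suppose that on each compact subset of $O$ one has $v_n\le\mathcal M_{h_n}v_n$ for large $n$, where $h_n\downarrow0$. Then a subsequence converges almost everywhere, and every such limit $v$ satisfies $\Delta v\ge0$.*

**Proof.** We may assume $v_n\ge0$. Write $h=h_n$ and let $0\le\varphi\in C_c^\infty(O)$. By Taylor's formula, $h^{-2}(\mathcal M_h\varphi-\varphi)\to\Delta\varphi/(2k+4)$ uniformly. For large $n$,
$$\int v_n(\mathcal M_h\varphi-\varphi)=\int\varphi\,(\mathcal M_hv_n-v_n)\ge0 .$$
This proves the assertion about limits.

Let $Q_n(z)=\mathcal M_h\big((v_n-v_n(z))^2\big)(z)$. On the support of $\varphi$ we have
$$Q_n=\mathcal M_h(v_n^2)-2v_n\mathcal M_hv_n+v_n^2\le\mathcal M_h(v_n^2)-v_n^2.$$
Therefore $\int\varphi\,Q_n\le\int v_n^2(\mathcal M_h\varphi-\varphi)\le ch^2$, with $c$ independent of $n$.

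Let $\kappa_h$ be a standard mollifier supported in $\mathbb B(0,h)$. Since $\int\kappa_h=1$ and $\int\nabla\kappa_h=0$, the Cauchy–Schwarz inequality gives
$$|v_n*\kappa_h-v_n|^2+h^2|\nabla(v_n*\kappa_h)|^2\le c'Q_n .$$
Thus, on each ball with closure in $O$, the functions $v_n*\kappa_h$ are bounded in $W^{1,2}$, and $v_n*\kappa_h-v_n\to0$ in $L^2$. Rellich's theorem and a diagonal argument finish the proof. □

**Theorem 3.3.** *Assume* (H) *and let $F$ be $\Theta$-convexlike. Let $\Omega\subset\mathbb R^k$ be regular, and let $g:\partial\Omega\to\operatorname{Min}_j(F,S)$ be value-continuous.*

- (i) *The Dirichlet problem with datum $g$ has an $\varepsilon$-solution for every $\varepsilon>0$.*
- (ii) *If $\operatorname{Min}_j(F,S)$ is closed, it has an exact solution.*

**Proof.** By Lemma 2.5, $E_0=E$. Put $\gamma=\Phi\circ g$ and $\beta(z)=H(|\cdot|^2)(z)-|z|^2$. The function $\beta$ is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$. For closed balls contained in $\Omega$,
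$$\mathcal M_h\beta=\beta-\tfrac{k}{k+2}h^2<\beta.\tag{1}$$
In particular, $\beta>0$ in $\Omega$.

We treat both parts together. In case (i), fix $\tau>0$, to be chosen at the end, and let $\tau_n=\tau$. In case (ii), let $\tau=0$ and $\tau_n=1/n$; here $E$ is compact. Put $\delta_n=\tau_n\beta$ and $\delta=\tau\beta$.

**Step 1. A discrete problem.** Choose continuous functions $\chi_n:\overline\Omega\to[0,1]$ that vanish where $\operatorname{dist}(z,\partial\Omega)\le2/n$ and equal 1 where $\operatorname{dist}(z,\partial\Omega)\ge3/n$. For continuous $U:\overline\Omega\to C$ define
$$T_nU(z)=\chi_n(z)\,r_{\delta_n(z)}\big(\mathcal M_{1/n}U(z)\big)+(1-\chi_n(z))\,H\gamma(z),$$
where the first term is zero if $\chi_n(z)=0$.

On the compact set $\{z\in\Omega:\operatorname{dist}(z,\partial\Omega)\ge2/n\}$, the function $\delta_n$ is bounded away from zero, and $\mathcal M_{1/n}U$ is Lipschitz with a constant independent of $U$. By Lemma 3.1(ii), $T_n$ is a continuous self-map of the closed convex set of continuous maps $\overline\Omega\to C$, and its range is equicontinuous. The theorems of Arzelà–Ascoli and Schauder give a fixed point $U_n$.

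Let $q=q_{\theta,\delta'}$. By Lemma 3.1 and Jensen's inequality,
$$q\circ U_n\le\chi_n\,\mathcal M_{1/n}(q\circ U_n)+(1-\chi_n)\,H(q\circ\gamma)\quad\text{wherever }\delta_n\le\delta'.\tag{2}$$
For $q=\psi$, the same inequality holds everywhere.

**Step 2. A boundary estimate.** Let $\Lambda=1+\operatorname{diam}C+\tau_1\operatorname{osc}_C\psi$. We claim that
$$U_n(z)\le H\gamma(z)+2\Lambda\sqrt{\beta(z)}\quad\text{for all }z\in\Omega.\tag{3}$$
Fix $b\in(0,1]$ and $\theta\in\Theta$. Put $q=q_{\theta,\tau_1b}$ and $v=q\circ U_n-H(q\circ\gamma)$, so that $v\le\Lambda$.

Suppose that $v-\Lambda\beta/b$ has a positive maximum on $\overline\Omega$, attained at $z$. Then $v(z)>0$ and $\beta(z)<b$, so (2) applies at $z$. It shows that $\chi_n(z)>0$ and, as $H(q\circ\gamma)$ is harmonic, that $v(z)\le\chi_n(z)\mathcal M_{1/n}v(z)$. Since $v(z)>0$, we get $v(z)\le\mathcal M_{1/n}v(z)$. By (1), the value of $v-\Lambda\beta/b$ at $z$ is strictly less than its mean around $z$, a contradiction.

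Hence $v\le\Lambda\beta/b$, and so $U_n\le H\gamma+\Lambda(b+\beta/b)$. If $\beta(z)\le1$, the choice $b=\sqrt{\beta(z)}$ gives (3). If $\beta(z)>1$, then (3) follows from $\Lambda\ge\operatorname{diam}C$.

**Step 3. A measurable limit.** Let $\bar\delta=2\tau_1\max\beta$. By (2), Lemma 3.2 applies on $\Omega$ to $\psi\circ U_n$ and to each $q_{\theta_i,\bar\delta}\circ U_n$. Along a diagonal subsequence, all coordinates $U_n(z)(\theta_i)$ converge for $z$ in a set $\Omega_0$ of full measure. As $C$ is compact, $U_n(z)$ converges to a point $U(z)\in C$ for $z\in\Omega_0$.

For such $z$, the point $U(z)$ satisfies (3). It also belongs to $E_{\delta(z)}$. In case (i) this follows from Lemma 3.1(iii), and in case (ii) from $E_{\delta_n(z)}\subset E$ and the closedness of $E$. By (2) and Lemma 3.2,
$$\Delta(\psi\circ U)\ge0\ \text{ in }\Omega,\qquad\Delta(q_{\theta,\delta'}\circ U)\ge0\ \text{ in }\{z\in\Omega:\delta(z)<\delta'\},\tag{4}$$
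for every $\theta\in\Theta$ and $\delta'>0$.

**Step 4. A value at every point.** Fix $z\in\Omega$. Applying Lemma 2.6 to $\psi\circ U$ and to $q_{\theta_i,\bar\delta}\circ U$, we find numbers $a_i$ such that the mean of $|U(\cdot)(\theta_i)-a_i|$ over $\mathbb B(z,h)$ tends to zero with $h$. These functions are uniformly bounded, so the same holds for $\sum_i2^{-i}|U(\cdot)(\theta_i)-a_i|$.

Consequently, there are points $z_m\in\Omega_0$ with $z_m\to z$ such that $U(z_m)$ converges to a point $U^*(z)\in C$ whose $\theta_i$-coordinates are the $a_i$. The closedness properties used in Step 3 show that $U^*(z)\in E_{\delta(z)}$. Also, $U^*(z)$ satisfies (3).

The mean of $d_0(U(\cdot),U^*(z))$ over $\mathbb B(z,h)$ tends to zero. Hence $\mathcal M_h(q\circ U)(z)\to q(U^*(z))$ for every continuous $q:C\to\mathbb R$. By (4) and Lemma 2.6,
$$q_{\theta,\delta'}\circ U^*\ \text{ is subharmonic in }\{z\in\Omega:\delta(z)<\delta'\},\tag{5}$$
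and $\psi\circ U^*$ is subharmonic in $\Omega$.

**Step 5. Continuity.** Put $U^*=\gamma$ on $\partial\Omega$. Let $z_m\in\Omega$, $z_m\to z\in\overline\Omega$ and $U^*(z_m)\to y$. Since $C$ is compact and $\gamma$ is continuous, it suffices to prove $y=U^*(z)$.

If $z\in\Omega$, upper semicontinuity in (5) gives $y\preceq_{\delta'}U^*(z)$ for all $\delta'>\delta(z)$, and therefore for $\delta'=\delta(z)$. Since $U^*(z)\in E_{\delta(z)}$, we obtain $y=U^*(z)$. If $z\in\partial\Omega$, then (3) gives $y\le\gamma(z)$. Since $\gamma(z)\in E_0$, we obtain $y=\gamma(z)$.

**Step 6. Conclusion.** The map $U^*$ takes values in $E$. Choose $\xi(z)\in\Phi^{-1}(U^*(z))$, with $\xi=g$ on $\partial\Omega$. In case (ii), let $\delta'\to0$ in (5); the convergence is uniform, so $\xi$ is subharmonic.

In case (i), put
$$\rho=\bar\delta\,\big(\psi\circ U^*-H(\psi\circ\gamma)\big).$$
This function is continuous, subharmonic and zero on $\partial\Omega$. Hence $-\bar\delta\operatorname{osc}_C\psi\le\rho\le0$, and the lower bound exceeds $-\varepsilon$ when $\tau$ is small. Finally, $\theta\circ F\circ\xi+\rho$ differs from $q_{\theta,\bar\delta}\circ U^*$ by a harmonic function, so it is subharmonic by (5). □

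**Corollary 3.4.** *Assume* (H)*, and let $S$ be convex and $F$ natural quasi $\le^j$-convex. Then the conclusions of Theorem 3.3 hold. If $F$ is strictly natural quasi $\le^j$-convex and $\Omega$ is regular, every continuous $g:\partial\Omega\to\operatorname{Min}_j(F,S)$ has a continuous extension $\xi:\overline\Omega\to\operatorname{Min}_j(F,S)$ that is subharmonic in $\Omega$.*

**Proof.** The first part follows from Lemma 2.5(i). In the strict case, [13, Propositions 3.1 and 3.2, Lemmas 3.3 and 3.4] show that $\operatorname{Min}_j(F,S)$ is closed, and that $F(x')\le^jF(x)$ with $x$ minimal forces $x'=x$. So $\Phi$ is a homeomorphism from $\operatorname{Min}_j(F,S)$ onto $E$, and Theorem 3.3(ii) applies. □

**Remark 3.5.** (a) Exact solutions satisfy a maximum principle for the set relation on every open set $O\subset\Omega$. Let $B\in\mathcal B_j$, with $B-K$ closed and convex if $j=u$. If $F(\xi(z))\le^jB$ on $\partial O$, then the same holds in $O$. Indeed, $G_B\circ F\circ\xi$ is continuous, nonnegative, subharmonic and zero on $\partial O$.

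(b) The theorem also applies in metric geometry. Let $(M,d_M)$ be a compact metric space in which any $a,b$ admit a point $c$ with $2d_M(c,\cdot)\le d_M(a,\cdot)+d_M(b,\cdot)$. This includes the compact convex metric spaces of Takahashi [21]. Take $X=Y=C(M)$ with its usual cone, $S=\{d_M(a,\cdot):a\in M\}$ and $F(x)=\{x\}$. Every point of $S$ is minimal. Hence, for regular $\Omega$, every continuous map $\partial\Omega\to M$ has a continuous extension $\xi$ for which all functions $d_M(a,\xi(\cdot))$ are subharmonic. For $k=1$ these are the straight curves of [5]. □

**Proposition 3.6.** *Assume* (H)*. Suppose that on the unit ball of $\mathbb R^k$ every datum has an $\varepsilon$-solution for every $\varepsilon>0$. If $k\ge2$, suppose also that $E$ is path connected. Then $F$ is $\Theta$-convexlike.*

**Proof.** Let $x_1,x_2\in S$. Replacing $x_i$ by a minimizer of $\psi\circ\Phi$ on $\{x\in S:\Phi(x)\le\Phi(x_i)\}$, we may assume that both are minimal. Put $y=\frac12(\Phi(x_1)+\Phi(x_2))$.

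There is a datum $g$ for which the spherical mean of $\Phi\circ g$ is within $\varepsilon$ of $y$. For $k=1$ this is clear. For $k\ge2$, take $g=x_1$ and $g=x_2$ on two opposite, almost hemispherical caps, and follow a path of minimal values across the remaining band. An $\varepsilon$-solution satisfies $\Phi(\xi(0))+\rho(0)\le y+\varepsilon$, so $\Phi(\xi(0))\le y+2\varepsilon$. Let $\varepsilon\to0$ and use the compactness of $S$. □

## 4. Continuity and Hölder estimates

The argument of Step 5 shows that every subharmonic map into $\operatorname{Min}_j(F,S)$ is value-continuous. For closed solution sets this holds uniformly. The proof is an oscillation argument of the type used by Caffarelli [2] for elliptic systems.

**Theorem 4.1.** *Assume* (H) *and let $\operatorname{Min}_j(F,S)$ be closed.*

- (i) *For each $\varepsilon>0$ there is $t\in(0,1)$, depending only on $\varepsilon$, $k$ and the problem, such that every subharmonic $\xi:\mathbb B(z_0,R)\to\operatorname{Min}_j(F,S)$ satisfies $d(F(\xi(z)),F(\xi(z_0)))\le\varepsilon$ for $|z-z_0|<tR$.*
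- (ii) *If $\xi:\mathbb R^k\to\operatorname{Min}_j(F,S)$ is subharmonic, then $\Phi\circ\xi$ is constant.*
- (iii) *Suppose that there are $\vartheta_1,\dots,\vartheta_m\in\Theta$ and $L\ge1$ such that, for all minimal $x,x'$,*
$$d(F(x),F(x'))\le L\max_i\big[\vartheta_i(F(x))-\vartheta_i(F(x'))\big].\tag{6}$$
*Then there are $c,\alpha>0$, depending only on $k,m,L$, such that every $\xi$ as in* (i) *satisfies*
$$d(F(\xi(z)),F(\xi(z_0)))\le c\,(\operatorname{diam}E)\,(|z-z_0|/R)^\alpha .$$

**Proof.** Write $\mathbb B_r=\mathbb B(z_0,r)$ for $r\le R$. Given criteria $\vartheta_1,\dots,\vartheta_m$, put $f_i=\vartheta_i\circ F\circ\xi$ and $M_i(r)=\sup_{\mathbb B_r}f_i$. Define
$$s(r)=\sum_i\big(M_i(r)-f_i(z_0)\big),\qquad D(r)=\sup_{z\in\mathbb B_r}d(F(\xi(z)),F(\xi(z_0))).$$
Then $0\le s(r)\le mD(r)\le m\operatorname{diam}E$.

For $z\in\mathbb B_{r/3}$ we have $\mathbb B_{r/3}\subset\mathbb B(z,2r/3)\subset\mathbb B_r$. Hence
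$$M_i(r)-f_i(z)\ge\mathcal M_{2r/3}(M_i(r)-f_i)(z)\ge2^{-k}\mathcal M_{r/3}(M_i(r)-f_i)(z_0).$$
Taking the infimum over $z$ and summing over $i$, we obtain
$$s(r)-s(r/3)\ge2^{-k}\inf_{z'\in\mathbb B_r}\ \sup_{z\in\mathbb B_r}\ \max_i\big(f_i(z)-f_i(z')\big).\tag{7}$$

(i) The pairs $(y,y')\in E\times E$ with $\|y-y'\|\ge\varepsilon/2$ form a compact set, and none of them satisfies $y\le y'$. So there are $\vartheta_1,\dots,\vartheta_m$ and $\eta>0$ with $\max_i(y-y')(\vartheta_i)\ge\eta$ on that set.

If $D(r)>\varepsilon$, the triangle inequality and (7) give $s(r)-s(r/3)\ge2^{-k}\eta$. As $D$ is nondecreasing, $D(3^{-n}R)>\varepsilon$ implies $(n+1)2^{-k}\eta\le m\operatorname{diam}E$. This bounds $n$.

(ii) Let $R\to\infty$ in (i).

(iii) By (6), $D(r)\le Ls(r)$, and the infimum in (7) is at least $D(r)/(2L)\ge s(r)/(2mL)$. Therefore
$$s(r/3)\le\Big(1-\frac1{2^{k+1}mL}\Big)s(r).$$
Iteration gives the estimate. □

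Condition (6) holds for multiobjective linear programs on polytopes, because finitely many strictly positive weight vectors support all their efficient points.

We now turn to paths between two minimal solutions. When the values lie in $\mathbb R^N$, there is a Hölder exponent that depends only on $N$ and holds up to the endpoints, without closedness of the solution set.

**Theorem 4.2.** *Assume* (H) *with $j=l$ and $Y=\mathbb R^N$, $N\ge2$. Let $F$ be $\Theta$-convexlike and $K$-convex valued, with $F(S)$ bounded. Then any two minimal solutions are the endpoints of a map $\xi:[0,1]\to\operatorname{Min}_l(F,S)$ such that, for some $c>0$,*
$$d(F(\xi(s)),F(\xi(t)))\le c\,|s-t|^{2/(N+1)}\quad\text{for all }s,t\in[0,1].$$

**Proof.** Take $\xi$ and $\rho$ from Theorem 3.3(i) with $\Omega=(0,1)$, and put $A_t=F(\xi(t))+\rho(t)e+K$. These sets are closed and convex, and $t\mapsto\inf_{A_t}w$ is convex for each $w\in W$. By separation,
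$$\lambda A_s+(1-\lambda)A_t\subset A_{\lambda s+(1-\lambda)t}\quad\text{for }\lambda\in[0,1].$$
Let $B$ be a closed Euclidean ball with centre 0 and radius $R$ that contains every $F(\xi(t))+\rho(t)e$. For each $y$, the set $\{t:y\in A_t+B\}$ is an interval. So every partition $(t_i)$ of $[0,1]$ satisfies
$$\sum_i\operatorname{vol}\Big(2B\cap\big((A_{t_i}+B)\,\triangle\,(A_{t_{i-1}}+B)\big)\Big)\le2\operatorname{vol}(2B).\tag{8}$$

Let $d_H$ be the Euclidean Hausdorff distance, and suppose $0<\eta<d_H(A_s,A_t)$. Then $\eta<2R$. After exchanging $s$ and $t$ if necessary, there are $a\in F(\xi(s))+\rho(s)e$ and a unit vector $\nu$ with $\langle\nu,y-a\rangle\ge\eta$ for all $y\in A_t$. The cap
$$\{y\in a+B:\langle\nu,y-a\rangle<\eta-R\}$$
lies in $2B\cap(A_s+B)$ and misses $A_t+B$. Its volume is at least $c_NR^{(N-1)/2}\eta^p$, where $p=(N+1)/2$ and $c_N>0$. By (8), the sums $\sum_id_H(A_{t_i},A_{t_{i-1}})^p$ are bounded over all partitions.

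The distances $d$ and $d_H$ are equivalent on the sets $A_t$, and the convex function $\rho$ has bounded variation. Hence the continuous path $\Phi\circ\xi$ has finite $p$-variation. Such a path admits a $1/p$-Hölder reparametrization [6, Chapter 5]. □

## 5. Sharpness

In all the examples $j=l$, the space $Y$ has the supremum norm, $K$ is the cone of nonnegative vectors and $e=(1,1,\ldots)$. The coordinate vectors are denoted by $e^i$.

**Example 5.1.** *Subharmonicity cannot be replaced by convexity for $k=2$, even if only three values are prescribed.*

In $\mathbb R^3$, let $a^i=2e-2e^i$, $S=\operatorname{conv}\{e,a^1,a^2,a^3\}$ and $F(x)=\{x\}$. Points of $[e,a^i]$ minimize $\langle e+e^i,\cdot\rangle$ on $S$, while the midpoint of two distinct $a^i$ is dominated by $e$. So the minimal set is the tripod $\bigcup_i[e,a^i]$.

Suppose that $\xi$ maps a triangle into the tripod, has convex coordinates, and sends the vertices to $a^1,a^2,a^3$. The only point of the tripod below the midpoint of two distinct $a^i$ is $e$. Hence $\xi=e$ at the midpoints of the sides, and then on the medial triangle. Along the median ending at the first vertex, the first coordinate of $\xi$ equals 1 on the first half and 0 at the end. This contradicts convexity. □

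**Example 5.2.** *Without closedness, an exact solution need not exist, even for a linear problem.*

Let $\Pi=\{p\in[0,1]^{\mathbb N}:\sum_np_n\le1\}$ and $\sigma p=(0,p_1,p_2,\ldots)$. Denote by $[t,a,b]$ the element of $X=Y=\ell^\infty$ with coordinates $t$, $-t$, $-2^{-n}a_n$ and $-2^{-n}b_n$ $(n\ge1)$. Put $S_0=\{[0,0,0]\}$, $S_3=\{[3,0,0]\}$ and
$$S_1=\{[1,\,2(1+p),\,1+p]:p\in\Pi\},\qquad S_2=\{[2,\,1+q,\,2(1+\sigma q)]:q\in\Pi\}.$$
The convex hull $S$ of these four compact convex sets is compact. Let $F(x)=\{x\}$.

Points with different $t$ are incomparable, so the points of $S_0$ and $S_3$ are minimal. The sets $\frac12(S_0+S_2)$ and $\frac23S_0+\frac13S_3$ lie in $S_1+K$; for the first, take $p=\sigma q$. Every point of $S$ with $t=1$ is a convex combination of points of these two sets and of $S_1$, so it lies in $S_1+K$. Similarly, taking $q=p$, every point with $t=2$ lies in $S_2+K$. Thus minimal points with $t=1$ lie in $S_1$, and minimal points with $t=2$ lie in $S_2$ and have $\sum_n q_n=1$.

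Let $\xi$ be an exact solution on $(0,3)$ joining $S_0$ to $S_3$. Its first coordinate is both convex and concave, hence the identity. So $\xi(1)\in S_1$ and $\xi(2)\in S_2$, with parameters $p$ and $q$. The inequalities $2\xi(1)\le\xi(0)+\xi(2)$ and $2\xi(2)\le\xi(1)+\xi(3)$ give $p\ge\sigma q$ and $q\ge p$. Then $(q_n)$ is nondecreasing, which contradicts $\sum_nq_n=1$. □

**Example 5.3.** *In Theorem 4.1(iii) one cannot take $\alpha=1$.*

In $\mathbb R^3$, let $a^i=e^i-\frac15e$, with indices modulo 3. Let $S=\operatorname{conv}\{0,2a^1,2a^2,2a^3\}$ and $F(x)=\{x\}$. The triangle $\operatorname{conv}\{0,2a^i,2a^{i+1}\}$ minimizes $\langle e+2e^{i+2},\cdot\rangle$ on $S$, so its points are minimal.

Let $\alpha\in(\frac34,1)$ satisfy $\cos(2\pi\alpha/3)=-\frac14$. In polar coordinates on the unit disc, define
$$\xi\big(r,\tfrac{2\pi}3i+\varphi\big)=r^\alpha\Big(\sin\big(\alpha(\tfrac{2\pi}3-\varphi)\big)\,a^i+\sin(\alpha\varphi)\,a^{i+1}\Big),\qquad0\le\varphi\le\tfrac{2\pi}3 .$$
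This map is continuous, takes minimal values and is harmonic in each sector. Across the $i$-th ray its angular derivative jumps by
$$\alpha r^\alpha\big(a^{i-1}+a^{i+1}+\tfrac12a^i\big)=\tfrac12\alpha r^\alpha(e^{i-1}+e^{i+1})\in K.$$
So its coordinates are subharmonic, the origin being a removable singularity. By monotonicity and Jensen's inequality, all criteria are subharmonic along $\xi$. The map is not Lipschitz at the origin. □

**Example 5.4.** *The exponent in Theorem 4.2 is optimal for every $N\ge2$.*

Here $W$ is the standard simplex. For compact $A$, write $\sigma_A(w)=\min_Aw$ for $w\in W$. Put $y(v)=|v|^2e-2v$ for $v\in W$, where $|\cdot|$ is the Euclidean norm. Then $\langle w,y(v)\rangle=|w-v|^2-|w|^2$, so $P=\operatorname{conv}y(W)$ satisfies $\sigma_P(w)=-|w|^2$.

Given $\eta\in(0,1)$, choose $\sqrt\eta$-separated points $v_1,\dots,v_M$ in $W'=\{w\in W:w_1\le\frac12\}$, with $M\ge c_N\eta^{-(N-1)/2}$. Starting from $P+ce$, adjoin the points $y(v_i)+(c-\eta)e$ one at a time, taking convex hulls, and finally pass to $P+(c-\eta)e$. Along this chain $\sigma$ does not increase, and the $i$-th step lowers it by $\eta$ at $v_i$. We call the reversed chain an *$\eta$-layer*.

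Starting from $P$, concatenate $\lceil4^m/m^2\rceil$ layers with $\eta=4^{-m}$, for $m=1,2,\ldots$. Their total height $c_\infty$ is finite. Let $R=1+c_\infty$. Adjoin the point $(-R,3R,\dots,3R)$ to each set and to $P+c_\infty e$, again taking convex hulls. This does not change $\sigma$ on $W'$.

We obtain uniformly bounded compact convex sets $B_0,B_1,\dots,B_\infty$. The functions $b_n=\sigma_{B_n}$ increase uniformly to $b_\infty$, they satisfy $b_n(e^1)=-R$, and
$$\sum_n\|b_n-b_{n-1}\|_\infty^p\ge c_N\sum_mm^{-2}\,4^{m((N+1)/2-p)}=\infty\quad\text{for }1\le p<\tfrac{N+1}2.\tag{9}$$

Let $S=[0,1]$, $\lambda_0=1$ and $\lambda_n(t)=(1-2^{n-1}t)^+$ for $n\ge1$. Put $F(0)=B_\infty$ and
$$F(t)=t(e^1-e^2)+\sum_{n\ge0}\big(\lambda_n(t)-\lambda_{n+1}(t)\big)B_n\quad\text{for }0<t\le1.$$
The sum is a finite convex combination. Extend $F$ to $\mathbb R$ by its values at the endpoints. For $t\in[0,1]$,
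$$\sigma_{F(t)}(w)=t(w_1-w_2)+b_0(w)+\sum_{n\ge1}\lambda_n(t)\,(b_n-b_{n-1})(w),$$
and the series converges uniformly. Hence $F$ is continuous for $d$ and, having compact values, is $K$-continuous. The right-hand side is convex in $t$, so $F$ is $\le^l$-convex. It is strictly increasing in $t$ at $w=e^1$ and strictly decreasing at $w=e^2$. Thus every point of $S$ is minimal and $\Phi$ is injective. Since each term of the series is nonincreasing in $t$,
$$d\big(F(2^{-n}),F(2^{1-n})\big)\ge\tfrac12\|b_n-b_{n-1}\|_\infty-2^{-n}.\tag{10}$$

Suppose that $\xi:[0,1]\to S$ joins 0 to 1 and that $\Phi\circ\xi$ is $\alpha$-Hölder, with $2/(N+1)<\alpha\le1$. Then $\xi$ is continuous. The first times $s_n$ at which $\xi=2^{-n}$ decrease with $n$, and therefore
$$\sum_{n\ge1}d\big(F(2^{-n}),F(2^{1-n})\big)^{1/\alpha}\le c\sum_{n\ge1}(s_{n-1}-s_n)<\infty .$$
This contradicts (9) and (10). □
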